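\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\Tube}{\operatorname{Tube}}

\title{\bf Correlation hypersurfaces and their tubes\\ via one row operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A short proof is given of the theorem of Lin, Uhler, Sturmfels and B\"uhlmann
that the partial correlation hypersurfaces of a complete directed acyclic graph
are smooth and that their tubes have asymptotically linear volume. The original
proof used computer algebra and covered six nodes. Draisma later treated any
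number of nodes by means of trek systems. We obtain both conclusions, for any
number of nodes, by adding one row of a triangular matrix to another. The same
operation yields the leading constant of the volume and Draisma's smoothness
criterion for non-complete graphs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Methods for causal inference such as the PC-algorithm \cite{SGS} learn a
directed acyclic graph (DAG) by deciding which partial correlations are zero.
They are misled by partial correlations that are small but non-zero. How often
this happens depends on the geometry of certain real hypersurfaces. This note
gives an elementary account of that geometry for complete graphs.

We first fix notation. Let $G$ be a DAG on the nodes $1,\ldots,p$ with edge set
$E$, labeled so that $k\to l$ implies $k<l$. It is \emph{complete} if $k\to l$
for all $k<l$. A parameter $a\in\R^E$ is recorded in the strictly upper
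triangular matrix $A$ that has entries $a_{kl}$ at the edges and zeros
elsewhere. The Gaussian vector defined by $X=A^TX+\epsilon$, with
$\epsilon\sim\mathcal N(0,I)$, has concentration matrix $K=(I-A)(I-A)^T$. Thus
\[
K_{kl}=\langle u_k,u_l\rangle,\qquad
\text{where $u_1,\ldots,u_p$ are the rows of $I-A$.}
\]
These rows are linearly independent, so $K$ is positive definite.

A \emph{triple} $(i,j,S)$ consists of two nodes $i<j$ and a set $S$ of other
nodes. Partial correlation is symmetric in $i$ and $j$, so the condition $i<j$
is no restriction. Let $R$ be the set of nodes outside $S\cup\{i,j\}$, and write
$iR$ for the list that has $i$ first and then $R$ in increasing order. We work
with three polynomials in $a$:
\[
f=\det(K_{iR,jR}),\qquad g=\det(K_{jR,jR}),\qquad h=\det(K_{iR,iR}).
\]
The principal minors $g$ and $h$ are positive on all of $\R^E$. The partial
correlation of $X_i$ and $X_j$ given $X_S$ is, up to sign, given by
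\begin{equation}
\label{eq:corr}
|\corr(i,j|S)|=\frac{|f|}{\sqrt{gh}}.
\end{equation}
The set $\{f=0\}\subset\R^E$ is the \emph{correlation hypersurface}. Its
\emph{singular locus} $\Sing(f)$ consists of those of its points at which the
gradient of $f$ vanishes.

Given a parameter space $\Omega\subset\R^E$ and a prior density $\varphi$ on
$\Omega$, we set
\[
\Tube_{i,j|S}(\lambda)=\{a\in\Omega:|\corr(i,j|S)|\le\lambda\},
\qquad
V_{i,j|S}(\lambda)=\int_{\Tube_{i,j|S}(\lambda)}\varphi(a)\,da .
\]
We keep the standing hypotheses of \cite[\S 3]{LUSB}: the set $\Omega$ is
compact and semianalytic, its interior meets the hypersurfaces under
consideration, and $\varphi$ is strictly positive. \emph{Semianalytic} means
that, near any point of $\R^E$, membership in $\Omega$ is decided by the signs
of finitely many real analytic functions. The density is analytic in
\cite{LUSB}, but we only need it to be continuous. The usual choice
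$\Omega=[-1,1]^E$ qualifies for every triple, because $f(0)=0$. We write
$V(\lambda)\approx C\lambda$ if $V(\lambda)/\lambda\to C$ as
$\lambda\downarrow0$.

The union of the tubes with $f\not\equiv0$ is the set of parameters that violate
$\lambda$-strong-faithfulness. Its volume $V_G(\lambda)$ was bounded by Uhler,
Raskutti, B\"uhlmann and Yu \cite{URBY}. Lin, Uhler, Sturmfels and B\"uhlmann
\cite{LUSB} then applied the theory of real log canonical thresholds to relate
its asymptotics to singularities. Our subject is their smoothness theorem
\cite[Theorem 4.1]{LUSB}: for the complete DAG on $p\le6$ nodes, every triple
satisfies
\begin{equation}
\label{eq:goal}
\Sing(f)=\emptyset\qquad\text{and}\qquad
V_{i,j|S}(\lambda)\approx C\lambda\quad\text{for some }C>0 .
\end{equation}
They proved the first assertion by computer, one triple at a time, by saturating
the Jacobian ideal of $f$ at a principal minor of $K$. The second assertion was
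deduced from the general asymptotic theory. They also asked whether the bound on
$p$ can be dropped.

Draisma \cite{Dra} showed that it can, and his proof is the simplest earlier one
that we know. He expands minors of $\Sigma=K^{-1}$ as signed sums over trek
systems, using a theorem of Sullivant, Talaska and Draisma \cite{STD}. Four
lemmas, which involve two bijections and a sign-reversing involution, then place
$\det(\Sigma_{iS,iS})$ in the ideal generated by the derivatives
$\partial f/\partial a_{ik}$. That determinant is our $g$, by Jacobi's formula
for complementary minors. So the idea of certifying smoothness by a principal
minor comes from \cite{LUSB}, and the choice of this particular minor and these
derivatives comes from \cite{Dra}. Situations in which a single derivative of an
almost-principal minor is a principal minor appear in \cite[Remark 4.9]{LUSB}
and, with matrix entries as coordinates, in the work of Drton and Xiao
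\cite[\S 4]{DX}.

Our contribution is the observation that the row operation
$u_i\mapsto u_i+tu_j$ changes $f$ into $f+tg$. This replaces both the Gr\"obner
bases and the combinatorics. It also cuts each tube into explicit intervals, so
the volume asymptotics needs only dominated convergence. None of the theorems
cited above is used in our proofs.

Section~\ref{sec:sing} states the theorem and proves smoothness.
Section~\ref{sec:vol} finishes the proof by computing the volume. The two
sections after that contain by-products: Section~\ref{sec:union} treats
$V_G(\lambda)$, and Section~\ref{sec:other} recovers Draisma's criterion for
other graphs.

\section{Smoothness for complete graphs}
\label{sec:sing}

We shall prove (\ref{eq:goal}) in the following form.

\begin{thm}[\cite{LUSB} for $p\le 6$, \cite{Dra} for all $p$]
\label{thm:main}
Let $G$ be the complete DAG on $p\ge2$ nodes, and let $(i,j,S)$ be any triple.
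\begin{enumerate}
\item[(a)] The gradient of $f$ has no zero in $\R^E$. In particular,
$\Sing(f)=\emptyset$.
\item[(b)] We have $V_{i,j|S}(\lambda)\approx C\lambda$ for a constant
$0<C<\infty$.
\end{enumerate}
\end{thm}

Since $G$ is complete, $I-A$ ranges over all upper triangular matrices with ones
on the diagonal. Since $i<j$, this set of matrices is preserved when we replace
the row $u_i$ by $u_i+tu_j$. Let $T_t:\R^E\to\R^E$ be the resulting map on
parameters. It acts by
\begin{equation}
\label{eq:flow}
a_{ij}\mapsto a_{ij}-t,\qquad a_{ik}\mapsto a_{ik}+t\,a_{jk}\quad(k>j),
\end{equation}
and it fixes all other coordinates.

\begin{lem}
\label{lem:row}
For all $t\in\R$,
\[
f\circ T_t=f+tg,\qquad g\circ T_t=g,\qquad h\circ T_t=h+2tf+t^2g .
\]
\end{lem}

\begin{proof}
For $x,z\in\R^p$ consider the Gram determinant
\begin{equation}
\label{eq:B}
B(x,z)=\det\begin{pmatrix}
\langle x,z\rangle & (\langle x,u_r\rangle)_{r\in R}\\[2pt]
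(\langle u_r,z\rangle)_{r\in R} & K_{R,R}
\end{pmatrix}.
\end{equation}
A determinant is linear in its first row and in its first column, and it is
invariant under transposition. So $B$ is a symmetric bilinear form. It depends
only on the rows $u_r$ with $r\in R$, and these are fixed by $T_t$. Now
$f=B(u_i,u_j)$, $g=B(u_j,u_j)$ and $h=B(u_i,u_i)$. Substitute $u_i+tu_j$ for
$u_i$ and expand.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
At any point $a\in\R^E$, the derivative of $f$ along the line $t\mapsto T_t(a)$
equals $g(a)$, which is positive.
\end{proof}

By (\ref{eq:flow}), this argument amounts to the polynomial identity
\begin{equation}
\label{eq:identity}
-\frac{\partial f}{\partial a_{ij}}
+\sum_{k>j}a_{jk}\frac{\partial f}{\partial a_{ik}}=\det(K_{jR,jR}).
\end{equation}

\begin{ex}
Let $p=6$, $i=1$, $j=3$ and $R=\{2,4\}$. This case is settled in
\cite[Example~4.4]{LUSB} by a membership test in an ideal with $15$ generators.
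Here (\ref{eq:identity}) reads
\[
-\frac{\partial f}{\partial a_{13}}
+a_{34}\frac{\partial f}{\partial a_{14}}
+a_{35}\frac{\partial f}{\partial a_{15}}
+a_{36}\frac{\partial f}{\partial a_{16}}=\det(K_{234,234}),
\]
so these four derivatives already have no common real zero. \qed
\end{ex}

\section{Straightening the tube}
\label{sec:vol}

We next use the lines $t\mapsto T_t(a)$ as coordinate lines. Each of them meets
the hyperplane $Y=\{a\in\R^E:a_{ij}=0\}$ exactly once. (For $p=2$ this
hyperplane is a point, of measure one.)

\begin{lem}
\label{lem:slab}
There are an analytic diffeomorphism $\Phi:\R\times Y\to\R^E$, affine in its
first argument, and a positive analytic function $c$ on $Y$, such that the
substitution $a=\Phi(s,y)$ gives
\[
|\corr(i,j|S)|=\frac{|s|}{\sqrt{1+s^2}}
\qquad\text{and}\qquad da=c(y)\,ds\,dy .
\]
\end{lem}

\begin{proof}
The polynomial map $(t,y)\mapsto T_t(y)$ from $\R\times Y$ to $\R^E$ has the
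polynomial inverse $a\mapsto(-a_{ij},T_{a_{ij}}(a))$. It leaves the parameters
outside row $i$ unchanged, and when these are held fixed it is a linear map of
determinant $\pm1$. Hence $da=dt\,dy$.

Write $f,g,h$ for the values of these polynomials at $y$. We complete the square
in Lemma~\ref{lem:row}. With $t_0=-f/g$ and $c=\sqrt{h(T_{t_0}(y))/g}>0$, this
gives
\[
f(T_t(y))=g\cdot(t-t_0),\qquad
h(T_t(y))=g\cdot\bigl(c^2+(t-t_0)^2\bigr).
\]
Now put $t=t_0+cs$, define $\Phi(s,y)=T_{t_0+cs}(y)$, and apply (\ref{eq:corr}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Extend $\varphi$ by zero outside $\Omega$, and set $\psi=\varphi\circ\Phi$. Let
$0<\lambda<1$ and $\mu=\lambda/\sqrt{1-\lambda^2}$. By Lemma~\ref{lem:slab}, the
condition $|\corr(i,j|S)|\le\lambda$ says that $|s|\le\mu$. After rescaling $s$
we obtain the exact formula
\begin{equation}
\label{eq:exact}
V_{i,j|S}(\lambda)=\mu\int_Y\int_{-1}^{1}\psi(\mu s,y)\,c(y)\,ds\,dy .
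\end{equation}
The set $\Phi^{-1}(\Omega)$ is compact. Hence the integrand is bounded
independently of $\mu$, and it vanishes for $y$ outside a fixed compact set.

Fix $y$. An analytic function of one variable has constant sign ($+$, $-$ or
$0$) on a small interval on either side of a given point. Apply this to the
functions that define $\Omega$ near $\Phi(0,y)$, restricted to the line
$s\mapsto\Phi(s,y)$. It follows that $\Phi(s,y)$ is either inside $\Omega$ for
all small $s>0$ or outside $\Omega$ for all small $s>0$, and likewise for $s<0$.
As $\Omega$ is closed and $\varphi$ is continuous on it, the one-sided limits
$\psi(0^+,y)$ and $\psi(0^-,y)$ exist. Since $\mu/\lambda\to1$, dominated
convergence in (\ref{eq:exact}) shows that $V_{i,j|S}(\lambda)/\lambda$ tends to
the finite number
\begin{equation}
\label{eq:C}
C_{i,j|S}=\int_Y\bigl(\psi(0^+,y)+\psi(0^-,y)\bigr)\,c(y)\,dy .
\end{equation}
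The hypersurface $\{f=0\}=\Phi(\{0\}\times Y)$ meets the interior of $\Omega$.
So the non-negative integrand in (\ref{eq:C}) is positive on a non-empty open
set, and $C_{i,j|S}>0$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. Formula (\ref{eq:C}) is a
counterpart of \cite[Theorem 8.3]{LUSB} that needs no transversality hypothesis
on the boundary of $\Omega$.

\begin{ex}
Take $p=3$, the triple $(1,2,\{3\})$ and the uniform prior on $[-1,1]^3$, as in
\cite[Example 8.4]{LUSB}. Then $f=a_{13}a_{23}-a_{12}$, $g=1+a_{23}^2$ and
$h=1+a_{12}^2+a_{13}^2$. The point $a=\Phi(0,y)$ has coordinates
$a_{23}=y_{23}$, $a_{13}=y_{13}/g$ and $a_{12}=a_{13}a_{23}$. With $g$ and $h$
evaluated at this point, we have $c=\sqrt{h/g}$ and $dy=g\,da_{13}\,da_{23}$.
Therefore (\ref{eq:C}) becomes
\[
C_{1,2|3}=\frac14\int_{-1}^1\int_{-1}^1
\sqrt{(1+a_{23}^2)(1+a_{13}^2+a_{13}^2a_{23}^2)}\;da_{13}\,da_{23},
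\]
where the factor $1/4$ is twice the density of the prior. \qed
\end{ex}

\section{Asymptotics for strong-unfaithfulness}
\label{sec:union}

It is noted in \cite[\S 4]{LUSB} that (\ref{eq:goal}) makes $V_G(\lambda)$
asymptotically linear as well. Our coordinates give this directly, together with
the constant.

\begin{cor}
If $G$ is complete, then $V_G(\lambda)\approx\bigl(\sum C_{i,j|S}\bigr)\lambda$,
where the sum is over all triples.
\end{cor}

\begin{proof}
The sum of the tube volumes exceeds $V_G(\lambda)$ by at most the sum of the
volumes of the pairwise intersections. So it suffices to show that the tubes of
two distinct triples $(i,j,S)$ and $(i',j',S')$ meet in a set of volume
$o(\lambda)$. Let $f$ and $f'$ be their polynomials. We first find a point where
$f=0$ and $f'\neq0$, possibly after exchanging the two triples.

If $(i,j)\neq(i',j')$, take $a_{i'j'}=1$ and all other parameters zero. Then
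$f'=-1$, while the first row or the first column of $K_{iR,jR}$ is zero.

If $(i,j)=(i',j')$, we may assume that there is a node $k\in S\setminus S'$. Set
all parameters to zero except those on the three edges among $i,j,k$. Then
$f=K_{ij}$ and $f'=K_{ij}K_{kk}-K_{ik}K_{kj}$. If the three nodes are
$\alpha<\beta<\gamma$, then the off-diagonal entries of $K$ that they index are
$-a_{\alpha\gamma}$, $-a_{\beta\gamma}$ and
$a_{\alpha\gamma}a_{\beta\gamma}-a_{\alpha\beta}$. These can be prescribed
arbitrarily, and we choose $K_{ij}=0$ and $K_{ik}=K_{kj}=1$.

Let $\Phi$ be the map of Lemma~\ref{lem:slab} for $(i,j,S)$. We have shown that
the analytic function $y\mapsto f'(\Phi(0,y))$ on the vector space $Y$ is not
identically zero. Hence it is non-zero almost everywhere. The volume of the
intersection is given by (\ref{eq:exact}), with the integrand multiplied by the
indicator of the condition $|\corr(i',j'|S')|\le\lambda$ at the point
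$\Phi(\mu s,y)$. For almost every $y$ this indicator vanishes once $\lambda$ is
small. By dominated convergence the volume is $o(\lambda)$.
\end{proof}

\section{Non-complete graphs}
\label{sec:other}

Completeness was only needed to keep the row operation inside the parameter
space. A small adjustment of that operation proves the main result of
\cite{Dra} in full. It is stated there for the minor $\det(\Sigma_{iS,jS})$,
which equals $\pm f$ by Jacobi's formula, since $\det(K)=1$.

\begin{thm}[cf.\ {\cite[Theorem 1]{Dra}}]
\label{thm:draisma}
Let $G$ be any DAG. Suppose that $i\to j$, and that $i\to k$ for every $k\in S$
that is a descendant of $j$. Then both conclusions of Theorem~\ref{thm:main}
hold for the triple $(i,j,S)$.
\end{thm}

\begin{proof}
Let $D$ be the set of proper descendants of $j$. Starting from $w=u_j$, go
through the nodes $r\in D\cap R$ in increasing order, and replace $w$ by
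$w-w_ru_r$. Each step clears coordinate $r$. Apart from that, it only changes
coordinates at children of $r$, which lie in $D$ and are larger than $r$. The
final vector $w$ therefore has $w_j=1$, is supported on $\{j\}\cup(D\cap S)$,
and is a polynomial in the parameters outside row $i$.

By hypothesis, $w$ is supported on children of $i$. Hence $u_i\mapsto u_i+tw$
defines a map $T_t:\R^E\to\R^E$. For $r\in R$ we have $B(u_r,\cdot\,)=0$,
because the matrix in (\ref{eq:B}) then has two equal rows. Thus
$B(w,\cdot\,)=B(u_j,\cdot\,)$, and Lemma~\ref{lem:row} holds for the new map
$T_t$. This proves (a). Besides that lemma, Section~\ref{sec:vol} only used that
the vector added to $u_i$ has $j$th entry $1$ and is a polynomial in the
parameters outside row $i$. So (b) follows as well.
\end{proof}

\section{Discussion}

For a complete DAG, the smoothness of a correlation hypersurface and the linear
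volume of its tubes have one cause. The parameter space is ruled by lines on
which $f$ is an affine function with positive slope. Lemma~\ref{lem:slab} shows
in addition that the hypersurface is analytically isomorphic to $\R^{|E|-1}$,
and that a single change of coordinates turns all the regions
$\{|\corr(i,j|S)|\le\lambda\}$ into slabs.

The method says nothing about singular hypersurfaces, which occur for trees and
can occur even when $i\to j$; see \cite[\S 5 and Example 4.8]{LUSB}. For these,
the volume has the form $C\lambda^\ell(-\ln\lambda)^{m-1}$ to first order. That
general formula is derived in \cite[Theorem~3.8]{LUSB} from the theory of real
log canonical thresholds, and we have not reproved it. It would be interesting
to know for which singular cases row operations can reduce $f$ to a monomial
times a positive function, so that $\ell$ and $m$ can be found without blowing
up.

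\end{document}
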